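# Fixed-Dimensional Approximate Information States for Worst-Case Control of Nonlinear Systems with Unobserved Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an agent observes neither the state nor the cost, its worst-case performance is determined by the set of pairs (state, accrued cost) consistent with its data. This set is generally nonconvex, and its complexity grows with time. We show that it can be tracked approximately, for all time, with fixed memory. The result covers every nonlinear, time-varying system on $\mathbb R^d$ whose one-step transition sets are compact and are supplied through polyhedral enclosures.

In exact real arithmetic, our filter stores $C_d\,\varepsilon^{-\omega d}$ numbers, where $\omega$ is an absolute constant. Its output contains the exact set. It is contained in the exact set of a dilated model, in which each transition set $G$ becomes $G+\varepsilon\operatorname{conv}(G-G)$. The memory does not depend on the horizon, the discount factor or the system. For time-invariant systems, a dynamic program on the stored numbers yields a strategy whose worst-case cost is at most the optimal value of the dilated model, up to an arbitrarily small tolerance.

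We also prove two lower bounds. The exponent in a joint bound on memory and work must be linear in $d$. Moreover, fixed memory and work cannot guarantee accuracy in Hausdorff distance, even for planar linear systems.

## I. Introduction

Safety-critical systems must often be controlled over long horizons from partial observations, with no knowledge of the disturbances beyond their bounds. The classical information state for such problems is the conditional range of the state [1]. When costs are not observed, it must be supplemented by the worst-case cost-to-come [2]. Both objects are infinite-dimensional.

Approximate information states (AIS) were developed to compress the memory of an agent in stochastic problems [3], and then in finite-horizon worst-case problems [4]. Dave, Faros, Venkatesh and Malikopoulos [5] treated the infinite horizon. They gave exact information states for general costs, but approximate ones only for observable costs. Their performance bound presupposes a compression that remains accurate at every time, and their example trains a recurrent network of fixed dimension for this purpose. It is left open whether such a compression exists, and what can be done when costs are hidden.

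The obstacle is the wrapping effect: if a set is simplified at every step, the errors accumulate. Ellipsoidal [6] and zonotopic [7] filters accept this loss. For linear systems it can be slowed [8], and it can be avoided for time-invariant dynamics without measurements [9]. The estimation gap can also be kept bounded for detectable time-invariant systems [10]. Nonlinear filters commonly add a linearization remainder at every step [11]; see [12] for a recent comparison. Grid abstractions can be placed between a nonlinear system and a perturbed copy of it [13]. However, the grid must resolve the perturbation of a single step, so it grows without bound as the disturbance or the sampling period shrinks. In computational geometry, bounded-space summaries are known for the convex hull of a stream of points [14] and for a sum of segments [15]. None of these results tracks nonconvex ranges with an accuracy and a memory that are uniform over time and over systems.

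Our main contributions are as follows.

1. Given polyhedral enclosures of compact transition sets, we construct an AIS for the joint range of the state and the accrued cost. Its dimension depends only on $d$ and $\varepsilon$ (Theorem 1). Accuracy is measured by dilating the model, and arithmetic is exact. We assume no stability, observability, convexity or continuity.
2. For time-invariant systems, we derive a dynamic program (DP) on this AIS and bound the cost of the resulting strategy (Theorem 2). For Lipschitz perturbations of linear systems on a compact state space, the bound is stated in terms of the disturbance level (Corollary 1).
3. We show that the exponent of $1/\varepsilon$ has the right order, and that dilation cannot be replaced by Hausdorff distance (Theorem 3).

Several of our tools come from elsewhere. The doubling and projection argument in Appendix B adapts an idea of Chan [14]. Restarting summaries at a few checkpoints follows the smooth histograms of [16]. Nonconvexity is handled with a theorem of Bárány and Grinberg [17]. The bounded-depth grouping of time steps is in the spirit of Simon's factorization forests [18].

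Section II formulates the problem, and Section III states the main results. Section IV constructs the AIS. Section V proves the lower bounds, and Section VI concludes.

### A. Notation and Preliminaries

**1) Constants and sets.** We write $a\lesssim b$ or $a=O(b)$ when the implied constant depends only on $d$. The maximum norm is $|\cdot|$. A *body* is a compact convex set symmetric about $0$, and all parallelotopes are centered at $0$. Two bodies, or two norms, are *equivalent*, written $\asymp$, if each is within an $O(1)$ multiple of the other. For relations $S$ and $S'$, the composition $S\circ S'$ applies $S$ first, and $S(K)$ is the image of $K$.

**2) Computation.** A register holds a real number. An operation is an arithmetic operation or a comparison. A polytope is given by linear inequalities in $O(1)$ variables, some of which may be auxiliary. A *polyhedral set* is a finite union of bounded polytopes, and its *size* is the total number of inequalities. Linear optimization over such a set takes a number of operations linear in its size [19].

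A procedure is *cheap* if it uses $O(\varepsilon^{-\omega d})$ registers and operations per step, for some absolute constant $\omega$. In the proofs we may assume that $\varepsilon$ is sufficiently small in terms of $d$.

**3) Rounding.** We repeatedly use the following standard fact.

**Lemma 1.** *Let $K$ be a body. With $O(1)$ linear optimizations over $K$, we can find a parallelotope $P\asymp K$ containing $K$. Given a polyhedral set $S\subseteq O(1)K$, we can then find a polyhedral set $S'$ of size $O(\varepsilon^{-\dim K})$, without auxiliary variables, such that*
$$S\subseteq S'\subseteq S+O(\varepsilon)K .$$

*Proof.* Repeatedly choose $q_i\ne0$ orthogonal to all retained vectors, and let $v_i$ maximize $q_i\cdot x$ on $K$. Retain $v_i$ if the maximum is positive, and retain $q_i$ otherwise. At the end, the retained $v_i$ form a basis of the span of $K$. If $x=\sum a_iv_i\in K$, then applying $q_i$ gives $|a_i|\le1+\sum_{j>i}|a_j|$. Thus $|a_i|\lesssim1$, which gives $P$. For $S'$, tile the span by translates of $\varepsilon P$ and keep those that meet $S$. ∎

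**4) Vector balancing** [17]**.** Let $V_1,\dots,V_K$ be subsets of the unit ball of a norm on $\mathbb R^n$, with $0\in\operatorname{conv}V_j$ for each $j$. Then there are $v_j\in V_j$ such that every partial sum $v_1+\dots+v_j$ has norm at most $2n$.

## II. Problem Formulation

At each $t\in\mathbb N$, an agent selects an action $U_t\in\mathcal U$ and then receives an observation $Y_{t+1}\in\mathcal Y$. It observes neither the state $X_t\in\mathbb R^d$ nor the cost $C_t\ge0$. The initial state lies in a known set $\mathcal X_0$.

Given the actions and observations so far, the model specifies the *transition set* $G_t\subset\mathbb R^d\times\mathbb R^d\times\mathbb R$ of possible triples $(x_t,x_{t+1},c_t)$. For example, a state-space model gives
$$G_t=\{(x,f_t(x,u_t,w),c_t(x,u_t)) : x\in\mathcal X_t,\ w\in\mathcal W,\ h_t(x,u_t,w)=y_{t+1}\},$$
where $\mathcal X_t$ is any compact set known to contain the state.

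**Definition 1.** The *$\varepsilon$-dilation* of a set $G$ is $G^\varepsilon:=G+\varepsilon\operatorname{conv}(G-G)$. For a discount factor $\gamma\in(0,1)$, let
$$R_t^\varepsilon:=\Big\{\Big(x_t,\sum_{\ell<t}\gamma^\ell c_\ell\Big): x_0\in\mathcal X_0^\varepsilon,\ (x_\ell,x_{\ell+1},c_\ell)\in G_\ell^\varepsilon\text{ for all }\ell<t\Big\}.$$

The set $R_t:=R_t^0$ is the joint conditional range of the state and the accrued cost. Its upper boundary, shifted to have maximum $0$, is the accrued distribution that serves as the information state in [5].

Dilation is a relative perturbation. It commutes with affine changes of coordinates, and it widens the range of every linear function on $G$ by exactly the factor $1+2\varepsilon$. Thus exact linear relations stay exact, and slowly varying quantities stay slow.

A strategy $\boldsymbol g$ maps observation sequences to actions. Define
$$\mathcal J^\varepsilon(\boldsymbol g):=\sup_{t}\ \sup_{y_{1:t}}\ \sup\{a:(x,a)\in R_t^\varepsilon\},\qquad V^\varepsilon:=\inf_{\boldsymbol g}\mathcal J^\varepsilon(\boldsymbol g),$$
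with $\sup\emptyset=-\infty$. Then $\mathcal J:=\mathcal J^0$ is the worst-case discounted cost, and $V^0$ is its optimal value.

**Problem 1.** Compute recursively a set between $R_t$ and $R_t^\varepsilon$, with memory bounded in terms of $d$ and $\varepsilon$ alone. Use it to construct a strategy that competes with $V^\varepsilon$.

**Assumption 1.** The sets $\mathcal X_0$ and $G_t$ are compact. For each such set $G$, the agent receives, at the corresponding time, a polyhedral *enclosure* $G'$ with $G\subseteq G'\subseteq G^{\varepsilon/2}$.

**Remark 1.** The tiling argument of Lemma 1 shows that every compact $G$ has an enclosure of size $O(\varepsilon^{-2d-1})$. Assumption 1 therefore asks only that the agent can evaluate one step of its model. The sets $G_t$ may be chosen adaptively.

## III. Approximate Information States and Dynamic Program

Our main result solves the first part of Problem 1. It is proved in Section IV.

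**Theorem 1.** *There is an absolute constant $\omega$, and for each $d\ge1$ a constant $C_d$, with the following property. For every $\varepsilon\in(0,1)$, there is a deterministic filter that, under Assumption 1, maintains a polyhedral set $\hat R_t$ with*
$$R_t\subseteq\hat R_t\subseteq R_t^\varepsilon\qquad\text{for all }t\in\mathbb N.\tag{1}$$
*It retains at most $C_d\,\varepsilon^{-\omega d}$ real numbers between steps. It processes an enclosure of size $m\geq 1$ with at most $C_d\,m\,\varepsilon^{-\omega d}$ operations.*

We take the contents $\xi_t$ of the registers, including $\gamma^t$, as the AIS. This notion differs from that of [5], which measures errors in Hausdorff distance. Theorem 3 explains the change.

Suppose now that the system is time-invariant, so that $G_t=G(u_t,y_{t+1})$, with a fixed enclosure for each pair $(u,y)$. Then the AIS evolves as $\xi_{t+1}=\psi(\xi_t,u_t,y_{t+1})$. Let $\hat a(\xi)$ be the largest accrued cost in the set stored in $\xi$. Both $\psi$ and $\hat a$ can be evaluated within the bounds of Theorem 1. Define
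$$\Lambda(\xi):=\inf_{\boldsymbol g}\ \sup_t\ \sup_{y_{1:t}}\hat a(\xi_t),$$
where the recursion starts at $\xi$.

**Theorem 2.** *For a time-invariant system satisfying Assumption 1,*
$$\Lambda(\xi)=\max\Big\{\hat a(\xi),\ \inf_{u\in\mathcal U}\sup_{y\in\mathcal Y}\Lambda(\psi(\xi,u,y))\Big\}.\tag{2}$$
*For every $\eta>0$, there is a time-invariant control law $u_t=\hat\pi(\xi_t)$ whose strategy $\hat{\boldsymbol g}$ satisfies*
$$V^0\le\mathcal J(\hat{\boldsymbol g})\le\Lambda(\xi_0)+\eta\le V^\varepsilon+\eta .$$
*If $\mathcal U$ is finite, we may take $\eta=0$.*

*Proof.* A strategy consists of a first action and a separate continuation for each first observation. This gives (2). The second inclusion in (1) gives $\Lambda(\xi_0)\le V^\varepsilon$, and we may assume that $\Lambda(\xi_0)<\infty$.

Wherever $\Lambda$ is finite, use (2) to select $\hat\pi(\xi_t)$ with
$$\sup_y\Lambda(\psi(\xi_t,\hat\pi(\xi_t),y))\le\Lambda(\xi_t)+\eta(1-\gamma)\gamma^t .$$
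This is possible with $\eta=0$ if $\mathcal U$ is finite. Along a true trajectory, the first inclusion in (1) shows that the accrued cost $a_t$ satisfies
$$0\le a_t\le\hat a(\xi_t)\le\Lambda(\xi_t)\le\Lambda(\xi_0)+\eta .$$
Taking the supremum over trajectories and times completes the proof. ∎

### A. Systems with Additive Disturbances

Next, we express the guarantee in terms of the disturbance level. Consider
$$(X_{t+1},Y_{t+1})=FX_t+\varphi(X_t,U_t)+W_t,\qquad C_t=c(X_t,U_t)\ge0 .$$
Here $F$ is any matrix, $W_t$ ranges over a body $\mathcal W$, and $\mathcal X_0$ is a translate of a body. Suppose that the state stays in a compact convex set $\mathcal X$, which we use to define $G(u,y)$. Suppose also that
$$\varphi(x+\theta v,u)-\varphi(x,u)\in\theta\kappa\mathcal W,\qquad|c(x+\theta v,u)-c(x,u)|\le\theta L$$
for all $x\in\mathcal X$, $v\in\mathcal X-\mathcal X$, $u\in\mathcal U$ and $\theta\in[0,1]$.

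Let $V[\lambda]$ be the optimal value of the same equations on $\mathbb R^d$ when $\mathcal W$ and $\mathcal X_0$ are scaled by $\lambda$ about their centers.

**Corollary 1.** *For such a system, the strategy of Theorem 2 satisfies*
$$\mathcal J(\hat{\boldsymbol g})\le V\big[1+2(1+\kappa)\varepsilon\big]+\frac{2L\varepsilon}{1-\gamma}+\eta .$$

*Proof.* Every $(v,v',b)\in\operatorname{conv}(G-G)$ satisfies $v\in\mathcal X-\mathcal X$, $|b|\le L$ and $(v',0)-Fv\in(2+\kappa)\mathcal W$. Add $\varepsilon(v,v',b)$ to a point $(x,x',c(x,u))$ of $G$. The result has the same observation and a disturbance in $(1+\varepsilon(2+\kappa)+\varepsilon\kappa)\mathcal W$. Its cost is at most $c(x+\varepsilon v,u)+2L\varepsilon$. Finally, $\mathcal X_0^\varepsilon$ is $\mathcal X_0$ scaled by $1+2\varepsilon$. Summing over time bounds $V^\varepsilon$, and Theorem 2 applies. ∎

**Remark 2.** The set $\mathcal W$ may be flat or arbitrarily thin. For linear dynamics, $\kappa=0$. In an Euler discretization, the state components of $\varphi$ and $\mathcal W$ scale together, so neither $\kappa$ nor the memory depends on the sampling period.

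## IV. Construction of the Approximate Information State

We split the state into *fast* and *slow* coordinates. The last transition can shift a fast coordinate by a fixed fraction of its range, so dilating that transition pays for rounding the coordinate to a grid. Slow coordinates cannot be rounded at every step.

We therefore cut time into *epochs*, within which the slow coordinates drift little, and we summarize each epoch as a single transition. For these longer transitions, one more coordinate is fast. The construction then proceeds by induction on the number of slow coordinates.

### A. Two Streaming Lemmas

Throughout, $n\le d+2$. The first lemma refines a grid indefinitely while keeping each point close to all its ancestors. It is proved in Appendix A.

**Lemma 2.** *Let norms $\mu_1,\mu_2,\dots$ on $\mathbb R^n$ arrive in sequence, each a maximum of $n$ absolute values of linear forms. Let $\nu_t:=\max_{s\le t}\mu_s$. With $O(1)$ registers, we can maintain an invertible matrix $\Phi_t$ with $|\Phi_tx|\asymp\nu_t(x)$, and a parent map from the lattice $\mathcal L_t:=\varepsilon\Phi_t^{-1}\mathbb Z^n$ to $\mathcal L_{t-1}$. The ancestors $p_s$ of every $p_t\in\mathcal L_t$ satisfy*
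$$\nu_s(p_s-p_t)\lesssim\varepsilon\qquad(1\le s\le t).\tag{3}$$
*The updates are cheap, as is finding the parent of a point with $\nu_t(p)\lesssim1$.*

The second lemma concerns a layered graph that arrives one layer at a time and has $O(\varepsilon^{-d-2})$ nodes per layer. Each edge into layer $t$ carries a nonempty compact subset of a given full-dimensional parallelotope $D_t\subset\mathbb R^n$. We assume that the support function of this subset can be evaluated cheaply.

For an initial node and a current node, let $\Sigma$ be the union, over all paths between them, of the Minkowski sums of the edge sets. Let $H_t$ be the support function of $D_1+\dots+D_t$. The following is proved in Appendix B.

**Lemma 3.** *We can cheaply maintain:*

**a)** *a norm $\hat H_t$, listed as a sum of absolute values of linear forms, with $H_t\le\hat H_t\lesssim H_t$;*

**b)** *a cheap routine that, for any such pair of nodes, decides whether $\Sigma$ is empty and, if not, evaluates its support function at any $q$ with error $O(\varepsilon)H_t(q)$.*

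### B. Blocks and Epochs

Write states as $s=(z,x)\in\mathbb R^k\times\mathbb R^n$ with $k+n=d+2$, where $z$ is fast and $x$ is slow.

**Definition 2.** A *block of type $(k,n)$* is a pair $(S,B)$ of relations on states. The set $B$ is the unit ball of a polyhedral norm $\rho$ and has size $O(1)$. The set $S\subseteq B$ is polyhedral of size $O(\varepsilon^{-2(d+2)})$. We require
$$\rho(0,0;z',0)\lesssim|z'|\lesssim\rho(z,x;z',x').\tag{4}$$

For an interval $I$ of consecutive blocks, let $S_I^\delta$ be the composition of the relations $S_r+\delta B_r$ for $r\in I$. Let $B_I$ be the composition of the $B_r$. Adding trajectories gives
$$S_I^\delta+\theta B_I\subseteq S_I^{\delta+\theta}\subseteq(1+\delta+\theta)B_I .\tag{5}$$

All our streams of blocks start from the state $0$. By (4), their undilated trajectories satisfy $|z|\le\lambda_0$ for some $\lambda_0=O(1)$. We may therefore intersect each $S_r$ and $B_r$ with $\{|z|\le\lambda_0\}$. This preserves the undilated trajectories and can only remove dilated ones. From now on, we also have $|z|\lesssim\rho(z,x;z',x')$.

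**Lemma 4.** *As the blocks arrive, we can choose linear coordinates for $x$ at each time with the following property. Each block has a norm $\mu_r$ as in Lemma 2 and a full-dimensional parallelotope $D_r$ such that:*

**a)** *if $(z,x;z',x')\in B_r$, then $\mu_r(x)\le1$ and $x'-x\in D_r$;*

**b)** *if $\mu_r(x)\le\theta$ and $x'-x\in\theta D_r$, then some $z$ with $|z|\lesssim\theta$ satisfies $\rho_r(z,x;z',x')\lesssim\theta+|z'|$ for all $z'$.*

*Proof.* Let $\bar\rho(x,x'):=\min_{z,z'}\rho_r(z,x;z',x')$ and $\mu(x):=\min_{x'}\bar\rho(x,x')$. Lemma 1 gives a basis $v_i$ with $\mu(\sum a_iv_i)\asymp|a|$. Choose vectors $v_i'$ with $\bar\rho(v_i,v_i')\lesssim1$, and a basis $u_i$ with $\bar\rho(0,u_i)\le1$.

Define a linear map by $\Psi v_i:=v_i'+\lambda u_i$. Its determinant is a polynomial of degree $n$ in $\lambda$, so some $\lambda\in\{0,\dots,n\}$ makes $\Psi$ invertible. Since $\bar\rho(x,\Psi x)\lesssim\mu(x)$, the triangle inequality gives
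$$\bar\rho(x,x')\asymp\max\{\mu(x),\ \bar\rho(0,x'-\Psi x)\}.$$

Use $\Psi^{-1}x'$ as the new coordinate. Replace the two norms on the right using Lemma 1, scaled so that a) holds. For b), take $z$ from a minimizer in the definition of $\bar\rho$, and change $z'$ using (4). ∎

For an interval $I$, define
$$\nu_I:=\max_{r\in I}\mu_r,\qquad D_I:=\sum_{r\in I}D_r,\qquad\Gamma_I:=\max_{v\in D_I}\nu_I(v).$$
Lemmas 2 and 3 provide an estimate $\hat\Gamma_I$ with $\Gamma_I\le\hat\Gamma_I\lesssim\Gamma_I$. To obtain it, evaluate $\hat H$ at the rows of $\Phi$, take the maximum and rescale.

An *epoch* $E$ begins with one block, its *head*, which we index by $0$. Each subsequent block joins the *interior* $I=\{1,\dots,t\}$, provided that $\hat\Gamma\le1$ still holds with that block included. The first block that fails this test is indexed by $t+1$ and *closes* the epoch. The next block is the head of a new epoch.

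We write $\nu:=\nu_I$ and $D:=D_I$ for the current interior. By construction,
$$\nu(v)\le1\quad\text{for all }v\in D.\tag{6}$$
Together with Lemma 4a, this shows that every trajectory through $B_1,\dots,B_t$ satisfies
$$\nu(x_r)\le2\qquad(0\le r\le t).\tag{7}$$

**Lemma 5.** *We can cheaply compute a parallelotope equivalent to $B_E$ for the current epoch $E$. If $E$ is closed, we can also compute a vector $e$ and a linear form $f$ such that*
$$f(e)=1,\qquad(0,0;0,e)\in O(1)B_E,\qquad|f(x')|\lesssim1\ \text{ on }B_E .$$

*Proof.* Suppose that the interior is nonempty. We claim that $B_0\circ\dots\circ B_t$ is equivalent to the set of $(s;z',x')$ such that, for some $x_0$,
$$\rho_0(s;0,x_0)\le1,\qquad\nu(x_0)\le1,\qquad x'-x_0\in D,\qquad|z'|\le1 .$$
One inclusion follows from (4), (7) and Lemma 4a. For the other, split $x'-x_0$ into increments from the sets $D_r$. By (6), the resulting path has $\mu_r(x_{r-1})\le2$. Lemma 4b supplies bounded fast coordinates, and the head absorbs $z_0$ by (4).

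We know $\nu$ and $D$ up to equivalence. Composing with the closing block, if there is one, and applying Lemma 1 gives the parallelotope. If the interior is empty, Lemma 1 applies directly.

Now let $E$ be closed. Put $\nu^+:=\max\{\nu,\mu_{t+1}\}$ and $\beta:=\max_{D_{t+1}}\nu^+$. By (7) and Lemma 4a, $\nu^+(x')\le2+\beta$ on $B_E$. Since the test failed, $\max_{D+D_{t+1}}\nu^+\ge2\sigma$ for some $\sigma\in(0,1]$ depending only on $d$. There are two cases.

- If $\beta\ge\sigma$, take $v\in D_{t+1}$ with $\nu^+(v)=\beta$, and use the path $0,\dots,0,v$.
- If $\beta<\sigma$, take $v\in D$ with $\nu^+(v)=\sigma$. Use a path that moves from $0$ to $v$ by increments from $D_1,\dots,D_t$ and then stays at $v$.

In both cases, Lemma 4b and (4) give $(0,0;0,v)\in O(1)B_E$, and $\nu^+(v)\gtrsim2+\beta$. Hence some row $f$ of the matrix that Lemma 2 provides for $\nu^+$ satisfies
$$\max\{f(v):(0,0;0,v)\in B_E\}\gtrsim\max_{B_E}|f(x')|.$$
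Linear programs over the parallelotope find such a row and a vector $e$ that attains the left side up to a constant. We then rescale $f$ so that $f(e)=1$. ∎

### C. Summarizing an Epoch

The next lemma is the central step. Lemma 3 sees only convex hulls. We apply it to pieces of small drift and recover actual trajectories by vector balancing.

**Lemma 6.** *For the current epoch $E$, we can cheaply maintain a polyhedral set $\hat S_E$ of size $O(\varepsilon^{-2(d+2)})$ with*
$$S_E^0\subseteq\hat S_E\subseteq S_E^{O(\varepsilon)} .$$

*Proof.* We store the head and the closing block. If the interior is empty, Lemma 1 and (5) suffice, so assume that it is not. Let $Z:=\{\zeta\in\varepsilon\mathbb Z^k:|\zeta|\le\lambda_0+1\}$. The constants $\lambda_1$ and $\lambda_2$ below are $O(1)$ and are fixed in Step 4.

*Step 1: The summary of an interval.* For an interval $I=\{a+1,\dots,b\}$ of the interior, apply Lemma 2 to $\mu_{a+1},\dots,\mu_b$ and form a layered graph. Layer $a$ is $Z$. Each later layer $r$ consists of the pairs $(\zeta,p)\in Z\times\mathcal L_r$ with $|\Phi_rp|\le\lambda_1$.

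An edge enters $(\zeta',p)$ from each node $(\zeta,p^-)$ such that $p^-$ is the parent of $p$. If $r=a+1$, an edge enters it from each $\zeta$. The edge carries the set of increments $x'-x$ of all points $(z,x;z',x')\in S_r$ with
$$|z-\zeta|\le\varepsilon,\qquad|z'-\zeta'|\le\varepsilon,\qquad\mu_r(x-p)\le\lambda_1\varepsilon .\tag{8}$$
This set lies in $D_r$, and the edge is omitted if the set is empty.

The *summary* of $I$ consists of the final matrix $\Phi_I$ and the output of Lemma 3 for this graph. We write $\hat H_I$ for its norm and $\Sigma_I(\zeta;\zeta',p)\subseteq D_I$ for its sets of path sums.

*Step 2: A partition into few pieces.* We maintain checkpoints $0=a_0<\dots<a_K=t$, which divide the interior into *pieces* $I_1,\dots,I_K$. A running summary starts at every checkpoint, and we keep a frozen summary for every pair of checkpoints. Deleting a checkpoint therefore merges two pieces without adding any error. Pieces with one block are stored in full, and the others are called *long*.

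Each new block forms a new piece. Using Lemmas 1 and 3, we then choose a norm $\|v\|:=\max_{i\le n}|q_i\cdot v|$ whose unit ball is contained in $D$ and equivalent to $D$. Put $w(I):=\sum_i\hat H_I(q_i)$. While two adjacent pieces satisfy $w(I\cup I')\le\varepsilon$, we merge them.

The weights of disjoint intervals sum to $O(1)$, and $D$ only grows with time. Hence
$$K\lesssim1/\varepsilon,\qquad D_I\subseteq\varepsilon D\ \text{ for every long piece }I.\tag{9}$$

*Step 3: The set $\hat S_E$.* Let $\hat\nu:=|\Phi\,\cdot|\asymp\nu$, where $\Phi$ belongs to the whole interior. Take a grid that is an $\varepsilon$-net of $\{\nu\le2\}$ in the norm $\hat\nu$. Take a second grid, containing $0$, that is an $\varepsilon^2$-net of $D$ in $\|\cdot\|$. Each grid is confined to an $O(1)$ multiple of the set it covers.

An *outline* consists of a point $\bar x$ of the first grid and pairs $(\zeta_j,\Delta_j)$ for $0\le j\le K$. Here $\zeta_j\in Z$, each $\Delta_j$ lies in the second grid, and $\Delta_0=0$. We impose one condition for each piece.

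- If $I_j=\{r\}$, then some $(z,x;z',x')\in S_r$ satisfies $|z-\zeta_{j-1}|\le\varepsilon$, $|z'-\zeta_j|\le\varepsilon$, and
$$\mu_r(x-\bar x-\Delta_{j-1})\le\lambda_2\varepsilon,\qquad\|x'-x-(\Delta_j-\Delta_{j-1})\|\le2\varepsilon^2 .$$
- If $I_j$ is long, then for some final node $(\zeta_j,p)$ with $|\Phi_{I_j}(p-\bar x-\Delta_{j-1})|\le\lambda_2\varepsilon$, the vector $\Delta_j-\Delta_{j-1}$ passes a membership test for $\operatorname{conv}\Sigma_{I_j}(\zeta_{j-1};\zeta_j,p)$.

The test must accept at distance at most $2\varepsilon^2$, and may accept only at distance $O(\varepsilon^2)$. Such a test is cheap. Indeed, the distance from $v$ is the maximum of $q\cdot v-h_\Sigma(q)$ over the dual unit ball, where $h_\Sigma$ is the support function. We evaluate this expression on an $\varepsilon^2$-net. By Lemma 3 and (9), the total error is $O(\varepsilon^2)$.

A graph search lists the tuples $(\bar x,\zeta_0,\zeta_K,\Delta_K)$ of all outlines. Let $\Omega$ be the union, over these tuples, of the sets of $(z,x;z',x')$ with
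$$|z-\zeta_0|\le\varepsilon,\quad|z'-\zeta_K|\le\varepsilon,\quad\hat\nu(x-\bar x)\le\varepsilon,\quad\|x'-x-\Delta_K\|\le\varepsilon .\tag{10}$$

Form $S_0\circ\Omega$, and compose it with $S_{t+1}$ if $E$ is closed. We obtain $\hat S_E$ by rounding the result with Lemmas 1 and 5. By (5), it suffices to prove the two inclusions before rounding.

*Step 4: Every trajectory has an outline.* Let $(z_r,x_r)$ be a trajectory through $S_1,\dots,S_t$. By (7), we can round $x_0$ to a grid point $\bar x$. Round $z_{a_j}$ to $\zeta_j$ and $x_{a_j}-x_0$ to $\Delta_j$. By (6), we have $\nu(x_{a_j}-\bar x-\Delta_j)\lesssim\varepsilon$. This verifies the condition for one-block pieces if $\lambda_2$ is large enough.

For a long piece $I=\{a+1,\dots,b\}$, choose $p\in\mathcal L_b$ with $\nu_I(p-x_a)\lesssim\varepsilon$. By (3) and (7), its ancestors satisfy $|\Phi_rp_r|\lesssim1$. Since $x_{r-1}-x_a\in D_I\subseteq\varepsilon D$, they also satisfy $\mu_r(x_{r-1}-p_r)\lesssim\varepsilon$.

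These constants do not depend on $\lambda_1$ or $\lambda_2$. If both are large enough, the trajectory therefore defines a path in the graph, and $x_b-x_a$ belongs to the required set $\Sigma_I$. Thus the endpoints of the trajectory lie in $\Omega$.

*Step 5: Every outline gives a dilated trajectory.* Fix an outline and a point satisfying (10). For each $j$, choose $\bar v_j$ within $O(\varepsilon^2)$ of $\Delta_j-\Delta_{j-1}$. For a one-block piece, take the increment of its witness. For a long piece, take a point of $\operatorname{conv}\Sigma_{I_j}$.

Apply vector balancing to the sets $\Sigma_{I_j}-\bar v_j\subseteq2\varepsilon D$ of the long pieces. This yields $v_j\in\Sigma_{I_j}$, and we put $v_j:=\bar v_j$ for the other pieces. Since $K\lesssim1/\varepsilon$,
$$\|v_1+\dots+v_j-\Delta_j\|\lesssim\varepsilon\qquad(1\le j\le K).\tag{11}$$

By the definition of $\Sigma_{I_j}$, there are points $(z_r^-,x_r^-;z_r^+,x_r^+)\in S_r$ whose increments sum to $v_j$ over each piece. By (3), (8) and the outline conditions,
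$$|z_r^+-z_{r+1}^-|\le2\varepsilon\quad(r<t),\qquad\mu_r(x_r^--\bar x-\Delta_{j-1})\lesssim\varepsilon\quad(r\in I_j).\tag{12}$$

It remains to join these points. By (10) and (11), we can write $x'-x-\sum_jv_j=\sum_re_r$ with $e_r\in O(\varepsilon)D_r$. Define
$$x_0:=x,\qquad x_r:=x_{r-1}+(x_r^+-x_r^-)+e_r ,$$
so that $x_t=x'$. For $r\in I_j$, (9) and (11) give $x_{r-1}-x-\Delta_{j-1}\in O(\varepsilon)D$. Then (6), (10) and (12) give $\mu_r(x_{r-1}-x_r^-)\lesssim\varepsilon$.

The pair $(x_{r-1}-x_r^-,\,x_r-x_r^+)$ has increment $e_r$. Lemma 4b therefore gives $w_r$ with $|w_r|\lesssim\varepsilon$ and
$$\rho_r(w_r,\,x_{r-1}-x_r^-;\,w',\,x_r-x_r^+)\lesssim\varepsilon+|w'|\qquad\text{for all }w'.$$

Set $z_{r-1}:=z_r^-+w_r$ and $z_t:=z'$. Then $|z_r-z_r^+|\lesssim\varepsilon$, so step $r$ lies in $S_r+O(\varepsilon)B_r$. Finally, $|z_0-z|\lesssim\varepsilon$, and by (4) an $O(\varepsilon)$ dilation of the head absorbs this difference. ∎

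### D. Induction on the Slow Coordinates

**Lemma 7.** *For any stream of blocks of type $(k,n)$, we can cheaply maintain a parallelotope equivalent to $B_{1:r}(0)$. We can also cheaply maintain a polyhedral set of size $O(\varepsilon^{-d-2})$ that contains $S^0_{1:r}(0)$ and is contained in $S_{1:r}^{O(\varepsilon)}(0)$.*

*Proof.* We use induction on $n$. If $n=0$, the first epoch never closes, and Lemmas 1, 5 and 6 give the result.

Let $n\ge1$. When an epoch $E$ closes, choose a parallelotope $P_E$ with $2B_E\subseteq P_E\subseteq O(1)B_E$. Then $\hat S_E\subseteq P_E$ by (5).

At the end of $E$, use $e$ and $f$ from Lemma 5 to define new coordinates. The fast coordinates are $(z,f(x))$, and the slow part is $x-f(x)e\in\ker f$. At time $0$, any splitting will do. By Lemma 5 and (4), the pair $(\hat S_E,P_E)$ is a block of type $(k+1,n-1)$. We pass it to the procedure for $n-1$.

By Lemma 6 and (5),
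$$S_E^0\subseteq\hat S_E,\qquad\hat S_E+O(\varepsilon)P_E\subseteq S_E^{O(\varepsilon)} .$$
The epochs are disjoint, so these dilations do not add up over time. Likewise, the composition of the $P_E$ is equivalent to that of the $B_E$, because $(\lambda B)\circ(\lambda B')=\lambda(B\circ B')$.

The procedure for $n-1$ thus gives both outputs at the end of the last closed epoch. We compose them with the outputs of Lemmas 5 and 6 for the open epoch, and round using Lemma 1 and (5).

There are at most $d+3$ levels, so all constants depend only on $d$. Each level receives at most one block per step, and blocks have the same size bound at every level. Hence the procedure is cheap. ∎

**Proof of Theorem 1.** If an enclosure is empty, we output the empty set from then on. Otherwise, we proceed in three steps.

*Step 1: Homogenization.* Use states $s=(x,a,\tau)\in\mathbb R^{d+2}$. Let $\alpha_t:=\sum_{\ell<t}\gamma^\ell\max_{G'_\ell}|c|$, and define
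$$S_1:=\{(0;\ x,0,1):x\in\mathcal X_0'\},$$
$$S_{t+2}:=\{(x,a,1;\ x',a+\gamma^tc,1):(x,x',c)\in G'_t,\ |a|\le\alpha_t\}.$$
Let $B_r$ be a parallelotope that contains $\operatorname{conv}(S_r\cup-S_r)$ and is equivalent to it. The slice $\tau=1$ of $S^0_{1:t+1}(0)$ contains $R_t$.

Along a trajectory through the sets $S_r+\delta B_r$, the coordinate $\tau$ is constant after the first step. If it equals $1$, then every perturbation has zero $\tau$-components, and so lies in $O(\delta)\operatorname{conv}(S_r-S_r)$. Moreover, $(G')^{\theta}\subseteq G^{\varepsilon/2+2\theta}$. Therefore the slice $\tau=1$ of $S^\delta_{1:t+1}(0)$ is contained in $R_t^{\varepsilon/2+O(\delta)}$.

*Step 2: Making the bodies full-dimensional.* Put $K_0:=\{0\}$ and $\mathcal E_0:=\{0\}$. Let $K_r$ be a parallelotope inside $B_r(K_{r-1})$ with the same span, and call this span $\mathcal E_r$. Then $K_r\subseteq B_{1:r}(0)$. By scaling, $B_r(\mathcal E_{r-1})\subseteq\mathcal E_r$.

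Let $Q_r$ be a parallelotope spanning a complement of $\mathcal E_r$, and let $\pi_r$ be the projection onto $\mathcal E_r$ along this complement. Define
$$\tilde S_r:=S_r\cap(\mathcal E_{r-1}\times\mathcal E_r),$$
$$\tilde B_r:=\big(B_r\cap(\mathcal E_{r-1}\times\mathcal E_r)\big)+(2^{-r}K_{r-1}+Q_{r-1})\times(2^{-r}K_r+Q_r).$$
The body $\tilde B_r$ is full-dimensional, and the undilated trajectories from $0$ are unchanged.

After projection, a step in $\tilde S_r+\delta\tilde B_r$ differs from a step in $S_r+\delta B_r$ by an element of $\delta2^{-r}(K_{r-1}\times K_r)$. By (5), which does not need full dimension, this raises the required dilation by at most $2\delta2^{-r}$. Induction on $r$ gives
$$\pi_r\big(\tilde S^\delta_{1:r}(0)\big)\subseteq S^{3\delta}_{1:r}(0).$$

*Step 3: The filter.* Use Lemma 1, at accuracy $\varepsilon'$, to round $\tilde S_r$ and to replace $2\tilde B_r$ by an equivalent parallelotope containing it. This gives blocks of type $(0,d+2)$. The work so far is linear in $m$, and nothing later depends on $m$.

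Apply Lemma 7 at accuracy $\varepsilon'$, project its output by $\pi_{t+1}$, and take the slice $\tau=1$. The result lies between $R_t$ and $R_t^{\varepsilon/2+O(\varepsilon')}$. Taking $\varepsilon'$ to be a sufficiently small multiple of $\varepsilon$ proves the theorem. ∎

## V. Lower Bounds

A real register can encode an arbitrary amount of data, so lower bounds must involve the work as well. We use a theorem of Goldberg and Jerrum [20], in the form given in [21, Theorem 8.4]. Suppose that a family of sets has $M$ real parameters and that membership is decided with $T$ operations. Then its Vapnik–Chervonenkis dimension is at most $4M(T+2)$.

**Theorem 3.** *Consider deterministic filters that retain $M$ real numbers.*

**a)** *Suppose that a filter satisfies (1) for all systems under Assumption 1, and decides membership in $\hat R_t$ with $T$ operations. Then $4M(T+2)\ge(2\varepsilon)^{-d}-1$.*

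**b)** *Consider planar linear time-varying systems with known offsets, in which all coefficients and noise bounds have magnitude at most $2$. Suppose that a filter uses $T$ operations per step and, during the first $t$ steps, reports the largest possible first coordinate of the state with error below $1/2$. Then $MT\gtrsim t/\log t$.*

*Proof.* a) Let $\mathcal X_0$ be any nonempty subset of the grid of spacing $2\varepsilon$ in $[0,1]^d$. Dilation moves points by at most $\varepsilon$. Hence a grid point $x$ satisfies $(x,0)\in\hat R_0$ exactly when $x\in\mathcal X_0$. The filter thus shatters all grid points but one.

b) For $N\ge3$, let $v_i:=(\cos(\pi i/N),\sin(\pi i/N))$. Choose $\delta=2^{-k}\le1$ with $k=O(\log N)$ and $(1+\delta)\cos(\pi/N)\le1$.

Start from $\mathcal X_0=[-2,2]^2$ and keep the state fixed for $N$ steps. At step $i$, the agent observes $\theta_i\,v_i\cdot x+w=0$, where $|w|\le1$ and $\theta_i\in\{1,1/(1+\delta)\}$. The resulting range contains $v_j/\theta_j$, and the maximum of $v_j\cdot x$ on it is $1/\theta_j$.

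Now choose any $j$. The agent observes $v_j\cdot x+w=2$, and the state moves to $(v_j\cdot x-1,0)$. The state is then doubled $k$ times. Its final range is $\{0\}$ if $\theta_j=1$, and $[0,1]\times\{0\}$ otherwise.

Thus the registers after step $N$, together with the input $v_j$, determine $\theta_j$ in $O(T\log N)$ operations. The $N$ inputs are shattered, so $N\lesssim MT\log N$. For large $t$, take $N=\lfloor t/2\rfloor$. ∎

A set within Hausdorff distance less than $1/2$ of the conditional range would answer the query in b). Hence no filter with fixed memory and fixed work per step can output such a polyhedral set at all times.

## VI. Conclusions

We showed that systems on $\mathbb R^d$ with compact transition sets admit approximate information states whose dimension depends only on $d$ and on the accuracy, when accuracy is measured by dilating the model. This holds even if the dynamics are nonlinear and the costs are hidden. For time-invariant systems, the resulting DP gives a strategy that performs as well as the optimal strategy of the dilated model, up to any tolerance.

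The construction requires exact arithmetic and enclosures of the one-step transition sets, and we have not estimated $C_d$. We bound the cost of updating the AIS, but not the cost of solving the DP. Future work should address finite precision, the best exponent, and learning the enclosures from output data.

## Appendix A - Proof that Grid Points Stay Close to Their Ancestors

In this appendix, we prove Lemma 2. We process the linear forms $g_1,g_2,\dots$ of the norms one at a time, and index time by forms, so that $\nu_t=\max_{s\le t}|g_s|$. Lattices are used only after the first $n$ forms, when $\nu_t$ is a norm. The parent map of the lemma is a composition of $n$ of the maps defined below. We use induction on $n$, and the case $n=0$ is trivial.

Let $e$ be the first coordinate vector. We keep a pivot form $f_t$, starting from $f_0=0$, and produce a form $\bar g_t$ that vanishes at $e$.

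- If $|g_t(e)|>2|f_{t-1}(e)|$, we *swap*. We set $f_t:=g_t$ and $\bar g_t:=f_{t-1}-\theta f_t$, where $|\theta|\le1/2$.
- Otherwise, we set $f_t:=f_{t-1}$ and $\bar g_t:=g_t-\theta f_t$, where $|\theta|\le2$.

We pass $\bar g_t$ to the construction on the last $n-1$ coordinates. The first row of $\Phi_t$ is $f_t$, and the other rows come from that construction.

Let $\bar\nu_t:=\max_{s\le t}|\bar g_s|\le3\nu_t$. Backward induction gives $|f_s|\le|f_t|+2\bar\nu_t$ for $s\le t$, and we also have $|g_s|\le\bar\nu_t+2|f_s|$. Thus
$$\nu_t\asymp\max\{|f_t|,\bar\nu_t\}\asymp|\Phi_t\,\cdot|.$$

The parent of $p\in\mathcal L_t$ is obtained by rounding the entries of $\Phi_{t-1}p$ down to multiples of $\varepsilon$ and applying $\Phi_{t-1}^{-1}$. This commutes with deleting the first coordinate. The induction hypothesis therefore gives $\bar\nu_s(p_s-p_t)\lesssim\varepsilon$.

Let $a_s:=|f_s(p_s-p_t)|$, so that $a_t=0$. If there is no swap at $s+1$, then $f_s(p_{s+1})$ is already a multiple of $\varepsilon$, and $a_s=a_{s+1}$. If there is a swap, then
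$$a_s\le\varepsilon+|f_s(p_{s+1}-p_t)|\le\varepsilon+\tfrac12a_{s+1}+\bar\nu_{s+1}(p_{s+1}-p_t).$$
Hence $a_s\lesssim\varepsilon$, which proves (3). Rounding a bounded number takes $O(1/\varepsilon)$ comparisons. ∎

## Appendix B - Proof that Path Sums Can Be Tracked with Fixed Memory

In this appendix, we prove Lemma 3. The support functions of the edges into layer $t$ form a matrix $F_t(q)$, with entry $-\infty$ for a missing edge. We must evaluate the max-plus product $F_1(q)\otimes\dots\otimes F_t(q)$. Entrywise errors at most add under this product.

We prove a more general claim. Say that a norm on $\mathbb R^j\times\mathbb R^l$, where $j+l\le n$, has *shape* $(j,l)$ if
$$h(\alpha,y)=\sum_{i\le j}a_i|\alpha_i|+\bar h(y),$$
where $\bar h$ is a listed sum of absolute values of linear forms. Assume the following.

- Norms $h_t$ of shape $(j,l)$ arrive together with the matrices $F_t$.
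- Each entry of $F_t$ is either identically $-\infty$, or positively homogeneous and $1$-Lipschitz for $h_t$.
- At time $t$, we can cheaply evaluate $F_t(q)$ with error $O(\varepsilon)h_t(q)$.

We claim that the conclusions of Lemma 3 hold for $H_t:=\sum_{s\le t}h_s$, with $\hat H_t$ of shape $(j,l)$. The lemma is the case of shape $(0,n)$. We use induction on $l$.

**The case $l=0$.** We store $M_{t,i}:=\sum_{s\le t}a_{s,i}$, which gives $H_t$ exactly. We also store numbers $b_{t,i}$. Each starts at $M_{1,i}$ and is reset to $M_{t,i}$ whenever $M_{t,i}$ exceeds twice its value. Thus $b_{t,i}\le M_{t,i}\le2b_{t,i}$.

The grid at time $t$ consists of all $q$ with $b_{t,i}q_i\in\varepsilon^2\mathbb Z\cap[-1,1]$ for every $i$. Let $[q]_t$ denote coordinatewise rounding toward zero onto this grid. For each grid point we store
$$P_t(q):=P_{t-1}([q]_{t-1})\otimes\tilde F_t(q),$$
where $\tilde F_t$ is the available evaluation and $P_1:=\tilde F_1$.

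The query $q=0$ is answered exactly, and it decides emptiness. By homogeneity, we may otherwise assume that $H_t(q)=1$. We return $P_t([q]_t)$.

This matrix is a product of factors $\tilde F_s(q^s)$, where $q^s$ is obtained from $q$ by successive roundings. Coordinate $i$ is rounded once for each distinct value of $b_{\cdot,i}$, and these values at least double. Therefore
$$|q_i^s-q_i|\le\min\{|q_i|,\ 4\varepsilon^2/M_{s,i}\}\le2\varepsilon\sqrt{|q_i|/M_{s,i}} .$$
Since $\sum_sa_{s,i}/\sqrt{M_{s,i}}\le2\sqrt{M_{t,i}}$, we obtain $\sum_sh_s(q^s-q)\le4j\varepsilon$. The evaluation errors total $O(\varepsilon)$, because $h_s(q^s)\le h_s(q)$.

**The case $l\ge1$.** Let $e$ be the first coordinate vector of $\mathbb R^l$. Put $a_t:=h_t(e)>0$ and $M_t:=\sum_{s\le t}a_s$. Choosing signs in $\bar h_t$ gives a linear form $g_t$ in $y$ with $g_t(e)=a_t$ and $|g_t|\le h_t$.

Set $t_0:=0$ and $t_1:=1$, and let $t_{r+1}$ be the first time at which $M_t>2M_{t_r}$. *Stage* $r$ is the interval $[t_r,t_{r+1})$. At its start, define
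$$f_r:=\frac{\sum_{t_{r-1}<t\le t_r}g_t}{M_{t_r}-M_{t_{r-1}}},\qquad\Pi_rq:=q-f_r(q)e .$$
Then $f_r(e)=1$, so $\Pi_rq$ does not depend on $y_1$. The denominator is at least $M_{t_r}/2$, and the numerators use disjoint times. Hence
$$\sum_{r:\,t_r\le t}M_{t_r}|f_r(q)|\le2H_t(q).\tag{13}$$

Within stage $r$, replace $h_t$ by $h'_t:=h_t\circ\Pi_r+a_t|f_r|$, where $h_t\circ\Pi_r$ denotes $q\mapsto h_t(\Pi_rq)$. This norm has shape $(j+1,l-1)$ in the coordinates $(\alpha,f_r(q),y_2,\dots,y_l)$, and
$$h_t\le h'_t\le h_t+2a_t|f_r| .$$
The $a_t$ of stage $r$ sum to at most $2M_{t_r}$, so (13) gives $\sum_{s\le t}h'_s\le9H_t$.

Apply the induction hypothesis within each stage. It yields a norm $N_r$ that lies between the sum of the $h'_t$ over the stage and an $O(1)$ multiple of that sum. It also yields a routine that evaluates the product $E_r(q)$ of the stage with error $O(\varepsilon)N_r(q)$.

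Let $J:=\lceil\log_2(1/\varepsilon)\rceil$. When stage $r+J$ begins, we pass the matrix $E_r(\Pi_{r+J}q)$ and the norm $N_r(\Pi_{r+J}q)$ to an *archive*, and discard stage $r$. Neither depends on $y_1$, and they satisfy the three assumptions with shape $(j,l-1)$. The induction hypothesis therefore applies to the archive.

The projection changes both $E_r(q)$ and $N_r(q)$ by at most
$$N_r(e)\,|f_{r+J}(q)|\lesssim M_{t_r}|f_{r+J}(q)|\le\varepsilon M_{t_{r+J}}|f_{r+J}(q)| .$$
By (13), these changes total $O(\varepsilon)H_t(q)$. Multiplying the archive's output by the outputs of the retained stages thus evaluates the full product with error $O(\varepsilon)H_t(q)$. The sum of their norms lies between $(1-O(\varepsilon))H_t$ and $O(1)H_t$, so twice this sum serves as $\hat H_t$.

Finally, the structure contains at most $(J+2)^n\lesssim1/\varepsilon$ tables. Each holds $O(\varepsilon^{-2n})$ matrices with $O(\varepsilon^{-2d-4})$ entries. An update changes at most $2^n$ tables, and each change evaluates its input at $O(\varepsilon^{-2n})$ points. The whole procedure is therefore cheap. ∎
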